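# Agent independent probabilistic feasibility in price-coupled aggregative games with shared scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregative games in which $N$ agents with convex costs interact through a monotone price of $p$ resources, and learn their uncertain convex local constraints from one common set of scenarios. A profile is called stable if it clears the market exactly and no agent can gain by moving to a strategy that satisfies all its sampled constraints. The equilibrium of the scenario game is stable, but we show that it may need order $N$ scenarios before a majority of the agents has a small probability of violation. Our main result is a randomized procedure that returns a stable profile and, with high confidence, protects all but a prescribed fraction of the agents, using a number of scenarios that does not depend on $N$. The profile may violate some sampled local constraints, and this cannot be avoided. Protecting every agent takes $O(\log N)$ scenarios, which is the optimal order in $N$. The bounds are a priori, distribution-free, and polynomial in $p$ and the local dimensions. They require compactness and a constraint qualification, but no strong monotonicity, smoothness or finite VC dimension. Finally, we show that the minimum-norm scenario equilibrium itself protects any given agent for all strictly feasible baseline loads outside a set of exponentially small expected volume.

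## 1. Introduction

### 1.1 Background

In electricity markets and congestion problems, many self-interested agents interact through the price of a few resources. Their local constraints often depend on a common uncertain quantity, such as the weather, for which a single historical record exists. The scenario approach [2, 3] imposes the recorded constraints and bounds the probability that a new one is violated. It has been extended to games in [4, 5], where the a priori sample size grows linearly with the number of agents.

Pantazis, Fele and Margellos [1] used the support rank of [6] to remove this growth for cooperative programs whose uncertainty enters only through an aggregate cost. They proposed agent independent guarantees for aggregative games as a next step. The support rank argument also covers games with uncertain constraints on the aggregate, as noted in [7]. It does not cover uncertain local constraints, whose joint support rank is the full dimension.

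Individual guarantees for local constraints are available when each agent has its own independent dataset [6, 8]. The total amount of data is then again linear in the population. Paccagnan and Campi [4] identify shared uncertainty as the difficult case, and leave tight bounds on the risk of individual players as an open problem.

When each local constraint family has small VC dimension, uniform convergence [9] can be applied agent by agent. Our subject is general convex constraints, the usual setting of the scenario approach, whose VC dimension can be infinite already in the plane.

### 1.2 Challenges and main contributions

There are two obstacles.

1. The price depends on the data through all the agents. A single real price can encode the whole dataset, and an agent who responds to it may then overfit.
2. A selfish agent will not give up cost for the benefit of others. Any remedy must keep every agent satisfied at one common price, at which the market clears.

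Our contributions, summarised in Table 1, are as follows.

1. The first obstacle is real: the scenario equilibrium can need $\Omega(N/\epsilon)$ scenarios to reach violation level $\epsilon$ (Proposition 1).
2. Under convexity, monotonicity and a constraint qualification, a stable profile that protects all but a fraction $\alpha$ of the agents can be found from a number of scenarios independent of $N$ (Theorem 2). Protecting every agent takes $O(\log N)$ scenarios (Theorem 1), and this order is optimal (Proposition 2).
3. For the scenario equilibrium itself, the baseline loads at which a given agent overfits have small expected volume, with a decay rate independent of $N$ (Theorem 3).

**Table 1.** Total number of scenarios, for fixed local dimensions, $p$, violation level and confidence.

| Type of solution | Uncertainty | Scalability | Result |
|---|---|---|---|
| Cooperative optimizer | Aggregate cost | Agent independent | Thm. 3 of [1] |
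| Scenario equilibrium | Local, shared data | $O(N)$ | [4] |
| Scenario solution | Local, independent datasets | $O(1)$ per agent | [6, 8] |
| **Scenario equilibrium** | Local, shared data | $\Omega(N)$ in the worst case | **Prop. 1** |
| **Stable profile, every agent protected** | Local and aggregate, shared data | $\Theta(\log N)$ | **Thm. 1, Prop. 2** |
| **Stable profile, fraction $1-\alpha$ protected** | Local and aggregate, shared data | Agent independent | **Thm. 2** |

We clear the market against a randomly weighted average of best responses to subsamples. The key step, Proposition 3, compares the law of the resulting price with that of a price which depends on a given subsample through only $O(p)$ agents.

Several ingredients have earlier sources. Subsample averaging and random weights go back to [10, 11]. Noise is used to hide information in aggregative games in [12], at the cost of approximate equilibria, and density ratios are used to transfer generalization bounds in [13]. A deterministic Carathéodory theorem for minimizers appears in [14]. We also use the random deletion argument of Clarkson and Shor [15], Shapley–Folkman rounding [16], and a variant of the nonnegativity of mixed discriminants [17].

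Section 2 introduces the games and the lower bounds. Section 3 proves the main results, and Section 4 treats the scenario equilibrium. Section 5 applies the results to electric vehicle charging, and Section 6 concludes.

### 1.3 Notation

Let $\mathcal N=\{1,\dots,N\}$ and $\mathcal M=\{1,\dots,M\}$. The scenarios $\{\theta_m\}_{m\in\mathcal M}$ are i.i.d. on an unknown probability space $(\Theta,\mathcal F,\mathbb P)$. The symbols $\Pr$ and $\mathbb E$ refer to the scenarios together with any auxiliary randomness. As is customary, all quantities are assumed measurable.

A matrix is *stochastic* if it is nonnegative and its rows sum to one. Jacobians are denoted by $\nabla$. We use three facts on locally Lipschitz maps [18]:

- They are differentiable almost everywhere.
- Two such maps have equal derivatives almost everywhere on the set where they coincide.
- If $\psi$ maps an open subset of $\mathbb R^p$ to $\mathbb R^p$ and is injective on a Borel set $E$, then $\operatorname{vol}\psi(E)=\int_E|\det\nabla\psi|$ (the area formula).

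## 2. Aggregative games with uncertainty in the constraints

### 2.1 Game setting

Agent $i\in\mathcal N$ chooses $x_i\in X_i\subset\mathbb R^{n_i}$, where $n_i\le n$. It pays a local cost $f_i(x_i)$ and uses the resources $A_ix_i\in\mathbb R^p$. An operator, indexed by $0$, chooses $x_0\in X_0\subset\mathbb R^{n_0}$ and is described by a map $F_0:\mathbb R^{n_0}\to\mathbb R^{n_0}$. We put $f_0=0$, and $F_i=0$ for $i\in\mathcal N$. Given a baseline load $b\in\mathbb R^p$, the market clears if
$$\sum_{i=0}^N A_ix_i+b=0. \tag{1}$$
For instance, if $A_0=-I$, then $x_0$ is the total load, $F_0$ is the price function and $X_0$ is a shared constraint.

Each $\theta\in\Theta$ imposes constraints $x_i\in X_{i,\theta}\subseteq X_i$. For $S\subseteq\mathcal M$, let $X_{i,S}=X_i\cap\bigcap_{m\in S}X_{i,\theta_m}$.

**Assumption 1.** For $i=0,\dots,N$:

1. The sets $X_i$ and $X_{i,\theta}$ are compact and convex, and $X_{i,\Theta}=\bigcap_{\theta\in\Theta}X_{i,\theta}$ is non-empty.
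2. The function $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and $F_0$ is continuous and monotone.

**Assumption 2.** The point $-b$ lies in the interior of $\sum_{i=0}^NA_iX_{i,\Theta}$.

Assumption 2 only ensures that prices exist. No bound below depends on the margin with which it holds.

We say that $x_i$ is *optimal at price $\lambda\in\mathbb R^p$ against a set $Y$* if
$$f_i(z)-f_i(x_i)+\big(F_i(x_i)+A_i^T\lambda\big)^T(z-x_i)\ge0\quad\text{for all }z\in Y. \tag{2}$$

**Definition 1.** A profile $x\in X_{0,\mathcal M}\times\prod_{i\in\mathcal N}X_i$ is *stable* if (1) holds and, for some $\lambda$, every $x_i$, $i=0,\dots,N$, is optimal at $\lambda$ against $X_{i,\mathcal M}$. It is a *scenario equilibrium* if, in addition, $x_i\in X_{i,\mathcal M}$ for all $i$.

This is the Wardrop notion of stability. Section 5 shows that it also gives the Nash notion for affine symmetric prices.

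**Definition 2.** The *probability of violation* of $x_i$ is $V_i(x_i)=\mathbb P\{\theta:x_i\notin X_{i,\theta}\}$.

The sets $X_{i,\theta}$ are closed, so $V_i$ is lower semicontinuous by Fatou's lemma.

### 2.2 Lower bounds on the number of scenarios

**Proposition 1.** Let $N$ be even and $\epsilon\in(0,1/2]$. There is a game satisfying Assumptions 1 and 2, with $p=n_0=1$ and $n=2$, whose scenario equilibrium is unique and has the following property. If $M\le N/(16\epsilon)$, then with probability at least $1/2$, half of the agents have $V_i>\epsilon$.

*Proof.* Let $h=N/2$ and $\Theta=\{0,\dots,h\}$. Each $j\ge1$ has probability $2\epsilon/h$, and $\theta=0$ imposes nothing. The participants are as follows.

- Agent $j\le h$ has $x_j\in[0,1]$, cost $x_j$ and load $2^{j-1}x_j$. Scenario $j$ forces $x_j=1$.
- Each of the other $h$ agents chooses $(u,v)$ in the convex hull of the points $(a,a^2)$, $a\in\{0,\dots,2^h-1\}$. Its cost is $v$ and its load is $-u/(2h)$. Scenario $j$ restricts it to the convex hull of the points for which the binary digit of $a$ with weight $2^{j-1}$ equals one.
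- The operator has $X_0=[-2^{h+1},2^{h+1}]$, $A_0=-1$ and $F_0(x_0)=8hx_0$. We take $b=0$.

Let $O$ be the set of observed nonzero scenarios, and put $a^*=\sum_{j\in O}2^{j-1}$. At $\lambda=4ha^*$, the unique optimal choices are $x_j=\mathbf 1\{j\in O\}$, $(u,v)=(a^*,(a^*)^2)$ and $x_0=a^*/2$. They satisfy (1). Since $F_0$ is a gradient, the scenario equilibria are the solutions of a convex program with multiplier $\lambda$. Hence this equilibrium is the only one.

The vertex $(a^*,(a^*)^2)$ violates every unobserved nonzero scenario. Its probability of violation is $2\epsilon(1-|O|/h)$, which exceeds $\epsilon$ unless $|O|\ge h/2$. By Markov's inequality, the latter event has probability at most $4\epsilon M/h\le1/2$. ∎

An agent independent guarantee for all games therefore requires allowing some sampled local constraints to be violated. Even then, protecting every agent has a cost.

**Proposition 2.** Let $\epsilon\in(0,1/4]$. There is a game satisfying Assumptions 1 and 2, with $p=n=n_0=1$, such that the following holds. If $M\le(\ln N)/(4\epsilon)$, then with probability at least $1-1/e$, every stable profile has an agent with $V_i>\epsilon$.

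*Proof.* For $i\in\mathcal N$, take $X_i=[0,1]$, $f_i(x_i)=x_i$ and $A_i=0$. Let $X_0=[-1,1]$, $A_0=-1$, $F_0=0$ and $b=0$. A scenario forces $x_i=1$ with probability $2\epsilon$, independently over $i$.

Stability requires $x_i=0$ for an agent who was never constrained, and then $V_i=2\epsilon$. Each agent is never constrained with probability $(1-2\epsilon)^M\ge e^{-4\epsilon M}\ge1/N$. Such an agent thus exists with probability at least $1-(1-1/N)^N\ge 1-1/e$. ∎

## 3. Probabilistic feasibility guarantees for stable profiles

### 3.1 The weighted game

Draw subsamples $S_1,\dots,S_R\subseteq\mathcal M$, common to all agents. Each index is placed in each subsample independently with probability $q=1/(5p+4)$.

Let $s$ be an $N\times R$ stochastic matrix with positive entries. The *weighted game* asks for a price $\lambda$, a point $x_0\in X_{0,\mathcal M}$, and *candidates* $y_i^l\in X_{i,S_l}$. Each of these points must be optimal at $\lambda$ against its own set, and
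$$A_0x_0+\sum_{i\in\mathcal N}\sum_{l=1}^R s_{il}A_iy_i^l+b=0. \tag{3}$$

We have $X_{i,\mathcal M}\subseteq X_{i,S_l}$, and for $i\in\mathcal N$ condition (2) is convex in $x_i$. Therefore $x_i=\sum_ls_{il}y_i^l$ defines a stable profile. The same holds for any other stochastic matrix that satisfies (3) with these $x_0$ and $y_i^l$.

The weighted game has a solution. Indeed, the associated monotone variational inequality has a non-empty compact convex feasible set, and Assumption 2 provides a multiplier for (3).

The solutions are the zeros of the Karush–Kuhn–Tucker operator $\mathcal T$. It is a subdifferential plus a continuous monotone map, hence maximal monotone, for the inner product with squared norm $\|x_0\|^2+\sum s_{il}\|y_i^l\|^2+\|\lambda\|^2$. **We always select the solution of minimum norm.** By Tikhonov's approximation theorem [19, Ch. 23], it is the limit, as $\eta\downarrow0$, of the unique zero of $\mathcal T+\eta I$. The parameter $\eta$ appears only in the proofs.

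For $\eta>0$, let $y_i(\lambda;S)$ be the unique point of $X_{i,S}$ that satisfies (2) against $X_{i,S}$ when $F_i$ is replaced by $F_i+\eta I$.

**Lemma 1.**

1. The map $\lambda\mapsto y_i(\lambda;S)$ is Lipschitz, and $\lambda\mapsto-A_iy_i(\lambda;S)$ is monotone. For $i\in\mathcal N$, the latter is the gradient of a convex function.
2. For each $\lambda$ and $S$, there is a *support subsample* $B\subseteq S$ with $|B|\le n_i$, such that $y_i(\lambda;S')=y_i(\lambda;S)$ whenever $B\subseteq S'\subseteq S$.

*Proof.* Adding the defining inequalities at two prices gives
$$\eta\|y-y'\|^2\le-(\lambda-\lambda')^TA_i(y-y').$$
For $i\in\mathcal N$, the map $-A_iy_i$ is the gradient of the convex function
$$\lambda\mapsto\max_{z\in X_{i,S}}\big\{-f_i(z)-\tfrac\eta2\|z\|^2-\lambda^TA_iz\big\}.$$
This proves the first part.

For the second part, put $y=y_i(\lambda;S)$ and $\varphi(z)=f_i(z)+(F_i(y)+\eta y+A_i^T\lambda)^Tz$. The convex sets $\{z\in X_i:\varphi(z)<\varphi(y)\}$ and $X_{i,\theta_m}$, $m\in S$, have empty intersection. By Helly's theorem, so does a subfamily of at most $n_i+1$ of them. It includes the first set, since all the others contain $y$. Its remaining members give a set $B$ such that $y$ minimizes $\varphi$ over $X_{i,B}$. Uniqueness of the response completes the proof. ∎

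The price in the regularized weighted game is the unique zero of
$$T_s=G+\sum_{i,l}s_{il}G_{il}, \tag{4}$$
where
$$G(\lambda)=\eta\lambda-b-A_0y_0(\lambda;\mathcal M),\qquad G_{il}(\lambda)=-A_iy_i(\lambda;S_l).$$
We denote this zero by $\lambda(s)$. It is also defined when $s$ has zero entries. We first bound the probability of violation when the weights are sparse.

**Lemma 2.** Fix a stochastic matrix $s$, a column $l_0$, and a set $L$ of at most $5p+3$ columns with $l_0\notin L$. Suppose that $s$ has at most $j$ nonzero entries outside the columns in $L$. Let $y=y_i(\lambda(s);S_{l_0})$ if $i\in\mathcal N$, and $y=y_0(\lambda(s);\mathcal M)$ if $i=0$. Then
$$\Pr\{V_i(y)>\epsilon\}\le2^{(j+1)n+n_0}e^{-\epsilon M/(50p)}.$$

*Proof.* Let $Q$ be a uniformly random subset of $S_{l_0}\setminus\bigcup_{l\in L}S_l$. Delete $Q$ from $\mathcal M$ and from all subsamples, recompute the price, and let $\tilde y$ be the resulting version of $y$. Given the index sets, $\tilde y$ is independent of $\{\theta_m\}_{m\in Q}$.

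At the original price, take support subsamples for the operator, for the nonzero entries outside $L$, and for $y$. Their union has at most $k=(j+1)n+n_0$ elements. Given the data and the subsamples, $Q$ avoids it with probability at least $2^{-k}$.

In that event, every response with nonzero weight is unchanged at $\lambda(s)$, because the subsamples in $L$ are untouched. The price is therefore unchanged, and $\tilde y=y\in X_{i,Q}$. Consequently,
$$2^{-k}\Pr\{V_i(y)>\epsilon\}\le\Pr\{V_i(\tilde y)>\epsilon,\ \tilde y\in X_{i,Q}\}\le\mathbb E(1-\epsilon)^{|Q|}.$$
Each index belongs to $Q$ independently, with probability
$$\tfrac12q(1-q)^{|L|}\ge\frac1{2e(5p+4)}\ge\frac1{50p}.$$
The claim follows. ∎

### 3.2 Comparison of random weights with sparse weights

Sparse weights do not suffice, since Lemma 2 says nothing about the candidates in $L$, which carry the weight. We now show that slightly perturbed uniform weights inherit the guarantee for every choice of $l_0$ at once.

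**Lemma 3.** Let $P\in\mathbb R^{p\times p}$ satisfy $z^TPz>0$ for $z\ne0$, and let $H_a$ be finitely many symmetric positive semidefinite matrices. Then
$$\det\Big(P+\sum_as_aH_a\Big)=\sum_{|\nu|\le p}c_\nu s^\nu,\qquad c_\nu\ge0,$$
where $\nu$ ranges over multi-indices. The coefficient $c_\nu$ depends only on $P$ and on the matrices $H_a$ with $\nu_a>0$.

*Proof.* Write $\sum s_aH_a=U\Sigma U^T$, where $U$ collects the columns of the matrices $H_a^{1/2}$, and $\Sigma$ is diagonal with entries among the $s_a$. The determinant equals $\det P\cdot\det(I+\Sigma U^TP^{-1}U)$. The coefficients of the second factor are sums of principal minors of $U^TP^{-1}U$.

A real matrix with a nonnegative quadratic form has no negative real eigenvalue, so its determinant is nonnegative. This applies to $P$ and to those principal submatrices. The last claim follows by setting the other variables to zero. ∎

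Consider matrices with $K$ rows and $R$ cyclically ordered columns. For a position $a=(i,l)$, put $a^+=(i,l+1)$. Let $d_a$ be the matrix with $1$ at $a$, $-1$ at $a^+$, and zeros elsewhere.

**Definition 3.** Let $\delta=R^{-2}$. The *perturbed uniform matrix* is
$$t=\frac1R\mathbf 1_{K\times R}+\sum_a\xi_ad_a,$$
where the $\xi_a$ are independent and uniform on $[0,\delta]$. It is stochastic, and its entries are within $\delta$ of $1/R$.

A stochastic matrix is *$l_0$-sparse* if all but at most $4p+1$ of its nonzero entries lie in a set of at most $p+2$ columns that does not contain $l_0$.

**Proposition 3.** Let $R\ge3(K+p)$ and fix a column $l_0$. There is a random $l_0$-sparse matrix $t'$, whose law depends only on $K,R,p,l_0$, with the following property.

Let $G:\mathbb R^p\to\mathbb R^p$ be Lipschitz and strongly monotone, and let the $G_{il}$ be Lipschitz gradients of convex functions. Let $\lambda(s)$ be the zero of (4). Then, for every Borel set $E$,
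$$\Pr\{\lambda(t)\in E\}\le R^{18p}\Pr\{\lambda(t')\in E\}. \tag{5}$$

*Proof.* Put $D_a=G_a-G_{a^+}$, so that adding $d_a$ to $s$ adds $D_a$ to $T_s$.

*Step 1: reduction to full rank.* Append a row whose maps are the constants $\zeta e_1,\dots,\zeta e_p,0,\dots,0$, where $\zeta>0$ and the $e_j$ are the unit vectors. The vectors $D_a(\lambda)$ then span $\mathbb R^p$ for every $\lambda$.

Suppose that (5) is proved for the enlarged family, with a law of $t'$ that does not depend on $\zeta$. By strong monotonicity, the extra row moves each zero by $O(\zeta)$. The corresponding inequality for nonnegative bounded continuous test functions survives the limit $\zeta\to0$, and it implies (5). Deleting the extra row preserves sparsity.

From now on, $K$ counts the extra row as well. Thus $K\le R/3$ and $p\le R/3$.

For a tuple of positions $J=(a_1,\dots,a_p)$, let $D_J=[D_{a_1}\cdots D_{a_p}]$. Define
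$$\Delta(\lambda)=\max_J|\det D_J(\lambda)|>0.$$
For almost every $\lambda$, Lemma 3 gives $\det\nabla T_s(\lambda)=\sum_\nu c_\nu(\lambda)s^\nu$. Let $c(\lambda)=\max_\nu c_\nu(\lambda)$. We compare both laws in (5) with the function $c/\Delta$.

*Step 2: a change of variables.* Fix $J$ and a matrix $s^0$. Suppose that $s(\tau)=s^0+\sum_j\tau_jd_{a_j}$ is stochastic for all $\tau$ in a cube $\mathcal C\subset\mathbb R^p$, and let $\tau$ be uniform on $\mathcal C$.

On the open set $\{\det D_J\ne0\}$, the map $\psi=-D_J^{-1}T_{s^0}$ is locally Lipschitz. For $\lambda$ in this set and $\tau\in\mathcal C$, we have $\lambda(s(\tau))=\lambda$ if and only if $\psi(\lambda)=\tau$. Since zeros are unique, $\psi$ is injective on $\psi^{-1}(\mathcal C)$.

Differentiating $T_{s^0}+D_J\psi=0$ gives $\nabla\psi=-D_J^{-1}\nabla T_s$, evaluated at $s=s(\psi(\lambda))$. By the area formula, the law of $\lambda(s(\tau))$, restricted to $\{\det D_J\neq0\}$, has density
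$$\frac{\mathbf 1\{\psi(\lambda)\in\mathcal C\}}{\operatorname{vol}\mathcal C}\cdot\frac{\det\nabla T_s(\lambda)\big|_{s=s(\psi(\lambda))}}{|\det D_J(\lambda)|}. \tag{6}$$

*Step 3: upper bound for $t$.* Let $\Lambda$ be the compact set of possible values of $\lambda(t)$. Partition it according to the first tuple $J$ that attains $\Delta$. On the part belonging to $J$, condition on the $\xi_a$ with $a\notin J$ and apply (6). For stochastic $s$,
$$\det\nabla T_s\le c\,\Big(1+\sum_as_a\Big)^p=c\,(1+K)^p\le cR^p.$$
The cube has volume $R^{-2p}$. Hence $\lambda(t)$ has a density bounded by
$$R^{3p}\,\mathbf 1_\Lambda\,c/\Delta. \tag{7}$$

*Step 4: construction of $t'$.* An *atom* is a stochastic $0$–$1$ matrix in which all rows, except possibly one, select the same column, and this *base column* differs from $l_0$. There are at most $R^3$ atoms.

Fix $l_1\ne l_0$. For a position $a$, let $v_a$ be the atom with a one at $a$ whose other rows select $l_1$. Put $r=\delta/(3p)$, so that $r\ge R^{-3}$. Draw, independently and uniformly:

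- positions $a_1,\dots,a_p$ and $a'_1,\dots,a'_p$;
- atoms $u_0,\dots,u_p$;
- a point $\mu$ in the simplex $\mathcal S$ of probability vectors on $\{0,\dots,p\}$;
- a point $\tau\in[-r,r]^p$.

Define
$$v=\frac1{3p}\sum_{j=1}^p\big(v_{a_j}+v_{a_j^+}+v_{a'_j}\big),\qquad s^0=\delta v+(1-\delta)\sum_{j=0}^p\mu_ju_j,\qquad t'=s^0+\sum_{j=1}^p\tau_jd_{a_j}.$$
Each matrix $r(v_{a_j}+v_{a_j^+})+\tau_jd_{a_j}$ is nonnegative. So $t'$ is stochastic, and its entries at the positions $a'_j$ are at least $r$.

Outside $l_1$ and the base columns of $u_0,\dots,u_p$, the matrix $t'$ has at most $3p+(p+1)$ nonzero entries. It is therefore $l_0$-sparse.

*Step 5: every stochastic matrix $s$ with all entries at least $1/R-2\delta$ is a convex combination of atoms.* Let $\bar u$ have zeros in column $l_0$ and entries $1/(R-1)$ elsewhere. Since
$$1-\frac1K\le1-\frac3R\le(R-1)\Big(\frac1R-2\delta\Big),$$
we can write $s=(1-1/K)\bar u+\hat s/K$ with $\hat s$ stochastic. Thus $s$ is the average, over $i$, of the matrices obtained from $\bar u$ by replacing row $i$ with row $i$ of $\hat s$. Each of these is a convex combination of atoms.

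*Step 6: lower bound for $t'$.* Fix $\lambda\in\Lambda$ at which the $c_\nu$ are defined. Let $t^*$ be a possible value of $t$ with $T_{t^*}(\lambda)=0$. Choose $J=(a_1,\dots,a_p)$ attaining $\Delta(\lambda)$. Choose $a'_1,\dots,a'_p$ to cover the support of a multi-index attaining $c(\lambda)$. These choices determine $v$.

The matrix $t''=(t^*-\delta v)/(1-\delta)$ satisfies the hypothesis of Step 5. The map $s\mapsto T_s(\lambda)$ is affine, with values in $\mathbb R^p$. By Carathéodory's theorem, there are atoms $u_0,\dots,u_p$ and $\mu^*\in\mathcal S$ with $T_{t''}(\lambda)=\sum_j\mu_j^*T_{u_j}(\lambda)$. Hence
$$s^*=\delta v+(1-\delta)\sum_j\mu_j^*u_j\quad\text{satisfies}\quad T_{s^*}(\lambda)=0.$$

Let $\kappa=2R^{-5}$. Consider the event that Step 4 draws these positions and atoms, and that $\mu\in(1-\kappa)\mu^*+\kappa\mathcal S$. Its probability is at least $R^{-4p}R^{-3(p+1)}\kappa^p$.

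On this event, $s^0-s^*$ is $(1-\delta)\kappa$ times a difference of two stochastic matrices. Taking partial sums along each row gives $s^0-s^*=\sum_a\chi_ad_a$ with $|\chi_a|\le\kappa$. Therefore $T_{s^0}(\lambda)=\sum_a\chi_aD_a(\lambda)$.

By Cramer's rule and the maximality of $J$, we have $\|D_J^{-1}D_a\|_\infty\le1$ at $\lambda$, for every $a$. It follows that
$$\|\psi(\lambda)\|_\infty\le\kappa KR\le R^{-3}\le r.$$
So the indicator in (6), with $\mathcal C=[-r,r]^p$, equals one. The determinant in its numerator is at least $c(\lambda)r^p$, by Lemma 3 and the choice of the $a'_j$. On this event, (6) is thus at least $2^{-p}c(\lambda)/\Delta(\lambda)$.

Averaging (6) over all draws other than $\tau$ shows that the law of $\lambda(t')$ dominates the measure with density
$$R^{-12p-3}\,\mathbf 1_\Lambda\,c/\Delta.$$
Comparison with (7) gives the factor $R^{15p+3}\le R^{18p}$. ∎

The factor in (5) involves no Lipschitz constant and no modulus of monotonicity. This is what allows us to let $\eta\to0$.

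### 3.3 Guarantees for every agent

**Theorem 1.** Let Assumptions 1 and 2 hold, fix $\epsilon,\beta\in(0,1)$, and put $R=3(N+p)$. Solve the weighted game with an independently drawn $N\times R$ perturbed uniform matrix $t$, and set $x_i=\sum_lt_{il}y_i^l$ for $i\in\mathcal N$. This profile is stable. If
$$M\ge\frac{50p(n+1)}{\epsilon}\Big(5np+n_0+20p\ln R+\ln\frac1\beta\Big), \tag{8}$$
then
$$\Pr\Big\{\max_{0\le i\le N}V_i(x_i)>\epsilon\Big\}\le\beta.$$

*Proof.* Stability was shown in Section 3.1. Fix $\eta>0$, a pair $(i,l_0)$, and $\epsilon'=\epsilon/(n+1)$. Condition on the scenarios and the subsamples. By Lemma 1, Proposition 3 applies with $K=N$ and the open set
$$E=\{\lambda:V_i(y_i(\lambda;S_{l_0}))>\epsilon'\}.$$
The matrix $t'$ is independent of the scenarios and the subsamples. After taking expectations, we may therefore condition on $t'$ and use Lemma 2 with $j=4p+1$. This gives
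$$\Pr\{V_i(y_i(\lambda(t);S_{l_0}))>\epsilon'\}\le R^{18p}\,2^{(4p+2)n+n_0}e^{-\epsilon'M/(50p)}.$$
The same bound holds for the operator. Let $\eta\to0$. Lower semicontinuity and Fatou's lemma transfer the bound to $y_i^{l_0}$ and $x_0$.

There are $NR+1\le R^{2p}$ such events, and $(4p+2)\ln2\le5p$. By (8), with probability at least $1-\beta$, the operator and all candidates have probability of violation at most $\epsilon'$.

By Carathéodory's theorem, $x_i$ is a convex combination of at most $n+1$ candidates. It can violate a convex constraint only if one of them does. Hence $V_i(x_i)\le(n+1)\epsilon'=\epsilon$. ∎

By Proposition 2, the order $(\ln N)/\epsilon$ cannot be improved.

### 3.4 Agent independent guarantees

To remove $N$ altogether, we give all agents the same row of weights. We then replace the averages by single candidates.

Let $\omega$ be an independently drawn $1\times R$ perturbed uniform matrix, and solve the weighted game with $t_{il}=\omega_l$. Keep $x_0$ and the candidates fixed. The stochastic matrices satisfying (3) form a polytope defined by nonnegativity and $N+p$ equations. Each vertex has at most $N+p$ nonzero entries, so all but at most $p$ of its rows are unit vectors.

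Write $t$ as a convex combination of vertices, and draw a vertex $s$ with the corresponding probabilities. We call this draw the *lottery*. Every outcome gives a stable profile $x_i=\sum_ls_{il}y_i^l$. An agent whose row is a unit vector is called *pure*: it plays an exact best response within the scenario set of one subsample.

**Proposition 4.** Let Assumptions 1 and 2 hold, fix $\epsilon,\alpha,\beta\in(0,1)$, and put $R=\lceil18p/\alpha\rceil$. Suppose that
$$M\ge\frac{50p}{\epsilon}\Big(n+n_0+20p\ln R+\ln\frac1\beta\Big).$$
Then, with probability at least $1-\beta$ over the scenarios, subsamples and weights, both of the following hold:

- $V_0(x_0)\le\epsilon$;
- under the lottery, the expected number of pure agents with $V_i(x_i)>\epsilon$ is at most $\alpha N$.

*Proof.* Fix $\eta>0$. Call a pair $(i,l)$ *bad at $\lambda$* if $V_i(y_i(\lambda;S_l))>\epsilon$. Let $E$ be the set of prices at which more than $(5p+4)N$ pairs are bad, or at which $V_0(y_0(\lambda;\mathcal M))>\epsilon$.

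Conditionally on the scenarios and subsamples, apply Proposition 3 with $K=1$, any $l_0$, and the maps $\sum_iG_{il}$, $l=1,\dots,R$. The comparison row is supported on a set $L$ of at most $5p+3$ columns. After taking expectations, condition on this row, and let $s$ be the matrix with $N$ copies of it.

Lemma 2 with $j=0$ shows that each pair with $l\notin L$ is bad at $\lambda(s)$ with probability at most
$$\rho=2^{n+n_0}e^{-\epsilon M/(50p)}.$$
The same bound holds for the operator. The columns in $L$ contain at most $(5p+3)N$ pairs. By Markov's inequality, more than $N$ other pairs are bad with probability at most $R\rho$. Consequently,
$$\Pr\{\lambda(t)\in E\}\le R^{18p}(R+1)\rho\le R^{20p}\rho\le\beta.$$
As before, lower semicontinuity and Fatou's lemma preserve this bound as $\eta\to0$.

Outside the exceptional event, the expected number of pure agents assigned to bad pairs is at most
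$$\sum_{(i,l)\text{ bad}}\omega_l\le(5p+4)N\cdot\frac2R\le\alpha N.\qquad∎$$

We can now prove the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, fix $\epsilon,\alpha,\beta\in(0,1)$, and suppose that
$$M\ge\frac{50p(n+1)}{\epsilon}\Big(5np+n_0+21p\ln\frac{73p}{\alpha\beta}\Big). \tag{9}$$
For every $N$, there is a randomized procedure, which does not use $\mathbb P$, that always returns a stable profile $x$ and satisfies
$$\Pr\Big\{V_0(x_0)\le\epsilon\ \text{ and }\ \big|\{i\in\mathcal N:V_i(x_i)>\epsilon\}\big|\le\alpha N\Big\}\ge1-\beta.$$

*Proof.* If $N\le2p/\alpha$, use Theorem 1. Then $R\le9p/\alpha$, so (9) implies (8).

Otherwise, use Proposition 4 with $\alpha\beta/4$ and $\beta/2$ in place of $\alpha$ and $\beta$. Then $R\le73p/(\alpha\beta)$, so (9) again suffices. On the event given by that proposition, Markov's inequality shows that more than $\alpha N/2$ pure agents have $V_i>\epsilon$ with probability at most $\beta/2$. At most $p<\alpha N/2$ agents are not pure. ∎

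The right-hand side of (9) does not contain $N$. By Proposition 2, no such bound is possible with $\alpha=0$.

## 4. Guarantees for the scenario equilibrium under a variable baseline load

The same tools show that the behaviour in Proposition 1 is exceptional. We now let $b$ vary, and put
$$Z=-\sum_{i=0}^NA_iX_i,\qquad\mathcal B=-\operatorname{int}\sum_{i=0}^NA_iX_{i,\mathcal M}.$$
For $b\in\mathcal B$, let $x^*(b)$ be the scenario equilibrium for which the pair $(x,\lambda)$ has minimum norm. It exists by the argument of Section 3.1, with $R=1$ and $S_1=\mathcal M$.

**Theorem 3.** Under Assumption 1, for every $i\in\{0,\dots,N\}$ and $\epsilon\in(0,1)$,
$$\mathbb E\operatorname{vol}\{b\in\mathcal B:V_i(x_i^*(b))>\epsilon\}\le\operatorname{vol}(Z)\,2^{n(p+1)+n_0}e^{-\epsilon M/2}.$$

*Proof.* Fix $\eta>0$, and let $\Omega$ be the ball of radius $\eta^{-1/2}$ about the origin. For $S\subseteq\mathcal M$, define
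$$T^S(\lambda)=\eta\lambda-\sum_{j=0}^NA_jy_j(\lambda;S),\qquad E^S=\{\lambda\in\Omega:V_i(y_i(\lambda;S))>\epsilon\}.$$
Each $T^S$ is a Lipschitz bijection, and the regularized price at $b$ is $(T^{\mathcal M})^{-1}(b)$. By Lemma 3, $\det\nabla T^S=\sum_\nu c_\nu^S$ almost everywhere. Each term is nonnegative and involves only the operator and at most $p$ agents.

Put $k=n(p+1)+n_0$, and let $S$ be a uniformly random subset of $\mathcal M$. Fix $\lambda\in E^{\mathcal M}$ and $\nu$. With probability at least $2^{-k}$, the set $S$ contains support subsamples at $\lambda$ for the operator, for $i$, and for the agents in $\nu$.

Their responses are then unchanged. Outside a null set of prices, so are their derivatives. In that case $c_\nu^S=c_\nu^{\mathcal M}$, $\lambda\in E^S$ and $y_i(\lambda;S)\in X_{i,\mathcal M\setminus S}$. Summing over $\nu$ and using the area formula gives
$$2^{-k}\operatorname{vol}T^{\mathcal M}(E^{\mathcal M})\le\mathbb E_S\int_{E^S}\mathbf 1\{y_i(\lambda;S)\in X_{i,\mathcal M\setminus S}\}\det\nabla T^S(\lambda)\,d\lambda.$$

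Given $S$ and its scenarios, the indicator has mean at most $(1-\epsilon)^{M-|S|}$. Moreover, $T^S(\Omega)\subseteq Z+\eta\Omega$. Hence
$$\mathbb E\operatorname{vol}T^{\mathcal M}(E^{\mathcal M})\le2^k(1-\epsilon/2)^M\operatorname{vol}(Z+\eta\Omega).$$

For $b\in\mathcal B$, the regularized prices and decisions converge as $\eta\to0$. If $V_i(x_i^*(b))>\epsilon$, then $b\in T^{\mathcal M}(E^{\mathcal M})$ for all small $\eta$. Since $\operatorname{vol}(Z+\eta\Omega)\to\operatorname{vol}(Z)$, Fatou's lemma completes the proof. ∎

Integrating against a density gives the following consequence.

**Corollary 1.** Let Assumption 1 hold. Suppose that $b$ is random and has, given the scenarios, a conditional density bounded by $\bar\varrho$. Then
$$\Pr\{b\in\mathcal B,\ V_i(x_i^*(b))>\epsilon\}\le\bar\varrho\operatorname{vol}(Z)\,2^{n(p+1)+n_0}e^{-\epsilon M/2}.$$

This bound is agent independent when $\bar\varrho\operatorname{vol}(Z)$ stays bounded, that is, when the variability of the baseline load scales with the size of the system.

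## 5. Application to electric vehicle charging

Let $p$ be the number of time slots, $A_ix_i$ the charging profile of vehicle $i$, and $w=b+\sum_{i\in\mathcal N}A_ix_i$ the total load. The sets $X_{i,\theta}$ describe uncertain convex battery and availability constraints. The grid requires $w\in W_\theta\subseteq W$, where all these sets are compact and convex. Vehicle $i$ minimizes
$$J_i=\ell_i(x_i)+(Cw+c)^TA_ix_i+\bar g(w),\qquad\bar g(w)=\max_{m\in\mathcal M}g(w,\theta_m).$$
Here $C$ is symmetric positive semidefinite, $\ell_i$ and $g(\cdot,\theta)$ are convex, and $|g|\le\Gamma$ on $W\times\Theta$. This is a non-cooperative model with both kinds of uncertainty considered in [1], and with costs in the style of [5].

To place it in the setting of Section 2, take
$$f_i(x_i)=\ell_i(x_i)+\tfrac12(A_ix_i)^TCA_ix_i.$$
The operator chooses $x_0=(w,\gamma)\in W\times[-\Gamma,\Gamma]$, with $A_0x_0=-w$ and $F_0(x_0)=(Cw+c,1)$. Its uncertain constraints are $w\in W_\theta$ and $g(w,\theta)\le\gamma$. Thus $n_0=p+1$.

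Let $x$ be stable. Suppose that vehicle $i$ moves to $z\in X_{i,\mathcal M}$, and that the new load $w'=w+A_i(z-x_i)$ satisfies the sampled grid constraints. Add inequality (2) for the vehicle to inequality (2) for the operator at $(w',\bar g(w'))$. The multiplier cancels. Using $\gamma\ge\bar g(w)$, we obtain
$$J_i(z,x_{-i})-J_i(x_i,x_{-i})\ge\tfrac12(w'-w)^TC(w'-w)\ge0.$$

So no vehicle gains from such a deviation, even when it accounts for its own effect on the price. Under Assumptions 1 and 2, Theorem 2 provides such a schedule from a number of scenarios independent of the fleet size. Its bound on $V_0$ covers the probability that a new scenario overloads the grid or raises the uncertain cost above $\gamma$.

## 6. Concluding remarks

For convex price-coupled games with shared scenarios, the growth of the sample size with $N$ is now determined. In the worst case it is linear for the scenario equilibrium, logarithmic for a stable profile that protects every agent, and constant for one that protects a fixed fraction.

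The certificates concern each agent's own constraints, not their joint satisfaction. The constants are large, so (8) and (9) improve on the classical bound only for large populations, and we have not carried out a numerical study. We do not know the optimal dependence on $n$ and $p$. For nonlinear monotone prices, our results give stability in the Wardrop sense only, and the corresponding Nash statement remains open.
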